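# The price of low-rank plus diagonal approximations in Kalman filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate a Kalman–Bucy filter in dimension $d$ can be when the covariance matrix in its gain must stay in a family of positive semi-definite matrices, fixed before the system is known. The matrix may follow any path in the family that does not depend on the data. The *price* of the family is the worst-case ratio, over linear time-invariant systems, of the best long-run mean-square error so obtained to that of the exact filter. For $1\le p\le d-2$, we prove that the rank-$p$ plus diagonal families of Bonnabel, Lambert and Bach have price exactly $d/p$, as do the matrices of rank $p$. More generally, every semialgebraic family of smaller dimension than the matrices of rank $p+1$ has price at least $d/p$, and infinite price if the path has to converge. These bounds use systems with widely separated time scales. When the signal consists of independent standard Brownian motions, the diagonal term does help. The price is then of order $(d/p)^{1/2}$ for convergent paths and $(d/p)^{1/4}$ for arbitrary ones, the lower bounds coming from a swarm of agents with relative position measurements.

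## 1 Introduction

The Kalman–Bucy filter propagates a $d\times d$ positive semi-definite (PSD) matrix, which is too expensive when $d$ is large. Dynamical low-rank approximation [2] and related methods [3] replace it with an element of $\mathrm S^+(p,d)$, the set of PSD matrices of rank $p$. Bonnabel, Lambert and Bach [1] add a diagonal term, either arbitrary (the FA form) or isotropic (the PPCA form), and project the Riccati equation onto the resulting sets. They obtain better estimates in simulations, and give an example where their filter is exact while the low-rank filter drifts.

One may hope to improve on this with a better rule for evolving the factors, or with a better set of matrices of the same size. This paper determines the worst-case limit of such improvements. Consider a system

$$dx=Ax\,dt+Q^{1/2}dw,\qquad dy=Cx\,dt+N^{1/2}dv, \tag{1}$$

with $w,v$ independent standard Brownian motions, $Q\succ0$, $N\succ0$ and $(A,C)$ detectable. Let $S=C^TN^{-1}C$, and let $P\succ0$ be the stabilizing solution of $AP+PA^T+Q=PSP$.

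A *format* is a nonempty set $\mathcal M$ of $d\times d$ PSD matrices, chosen independently of the system. A *schedule* is a measurable, locally bounded path $Y(t)\in\mathcal M$. It may depend on $(A,C,Q,N)$ in any way. It may also be random, provided it is independent of $x(0),w,v$. We call it *convergent* if it is deterministic and has a limit. Each schedule defines a filter

$$d\hat x=A\hat x\,dt+Y(t)C^TN^{-1}(dy-C\hat x\,dt). \tag{2}$$

The filters of [1] are of this kind whenever their equations have a global solution in the format. Let $\Sigma(t)$ be the true error covariance given the schedule, starting from $\Sigma(0)=P$. The *cost* of the schedule and the *price* of the format are

$$J=\limsup_{t\to\infty}\frac1t\int_0^t\frac{\mathbb E\,\mathrm{Tr}\,\Sigma(t')}{\mathrm{Tr}\,P}\,dt',\qquad \rho(\mathcal M)=\sup_{\text{systems}}\ \inf_{\text{schedules}}J. \tag{3}$$

We write $\rho_B$ when the supremum is restricted to Brownian signals ($A=0$), and $\rho_I$ when moreover $Q=I$. A superscript $c$ restricts the infimum to convergent schedules. For $1\le p\le d-2$ we obtain the following prices, where $\Theta$ hides absolute constants.

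| Systems | Format | Convergent schedules | All schedules |
|---|---|---|---|
| all | low-rank, PPCA, FA | $\infty$ | $d/p$ |
| $A=0$ | low-rank, PPCA, FA | $\infty$ | $(d/p)^{1/2}$ |
| $A=0,\ Q=I$ | low-rank | $\infty$ | $(d/p)^{1/2}$ |
| $A=0,\ Q=I$ | PPCA, FA | $\Theta((d/p)^{1/2})$ | $\Theta((d/p)^{1/4})$ |

Three comments explain the scope of these results.

- The lower bounds in the first two rows hold for every semialgebraic format of smaller dimension than $\mathrm S^+(p+1,d)$. This covers sparse precision matrices, Kronecker products and hierarchical matrices within that parameter budget.
- For FA, the first two rows are unchanged if $P$ is required to be arbitrarily close to the identity. Being able to approximate $P$ well therefore does not guarantee a good filter.
- The lower bounds allow unlimited computation of $Y(t)$. The matching schedules use knowledge of $P$ and, in the last column, fast switching. They show that the bounds are sharp, but are not algorithms of cost linear in $d$.

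The paper proceeds as follows. Section 2 recalls the error equations and derives upper bounds by averaging. Section 3 proves the lower bound for arbitrary formats (Proposition 2), then the exact price of PPCA and FA (Proposition 3). Section 4 treats independent Brownian motions and swarms (Proposition 5). Two technical proofs are given in the appendices.

Earlier analyses of low-rank filters concern particular schedules. Tsuzuki and Ohki [4] show, for controllable and observable systems, that the filter built on the stable equilibrium of the Oja flow is stable exactly when its rank covers the unstable eigenvalues. See [5] for time-varying systems. Nobile and Trigo Trindade [6] bound the error of a dynamical low-rank filter in terms of the noise outside its subspace.

The closest work in method is that of Le Ny, Feron and Dahleh [7] on sensor scheduling. They obtain a lower bound by averaging the information matrix, and attain it by fast periodic switching. We borrow both ideas, and the prices of $\mathrm S^+(p,d)$ itself are an easy adaptation of them. The new difficulty is that a full-rank format uses all measurements at all times, so there is no sensor budget to count. Relative measurements and structured feedback on networks are studied in [8, 9]. We know of no earlier lower bound that applies to all low-rank plus diagonal schedules, or to all formats of a given dimension.

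## 2 Reminders on approximate Kalman filters

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\overline{\mathcal M}$ for the closure of $\mathcal M$.

### 2.1 Geometry of the three formats

The set $\mathrm S^+(p,d)$ has dimension

$$n_p=dp-p(p-1)/2 .$$

For $1\le p<d$, the FA and PPCA formats of [1] are

$$\mathrm S^+_{\rm diag}(p,d)=\{URU^T+\psi\},\qquad \mathrm S^+_{\rm isot}(p,d)=\{URU^T+s(I-UU^T)\},$$

where $U^TU=I_p$, $R\succ0$, $s>0$, and $\psi\succ0$ is diagonal. The second set has dimension at most $n_p+1$.

Both closures contain every matrix $sI+L$ with $s\ge0$ and $L$ PSD of rank at most $p$. Conversely, every element of either closure can be written

$$Y=\psi+L,\qquad \psi\succeq0\text{ diagonal},\qquad \operatorname{rank}L\le p, \tag{4}$$

with $L\succeq0$ in the FA case. Indeed, the factors remain bounded along any convergent sequence.

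### 2.2 Dynamics of the estimation error

The error covariance of (2) satisfies

$$\dot\Sigma=(A-YS)\Sigma+\Sigma(A-YS)^T+Q+YSY. \tag{5}$$

The difference $\Sigma-P$ solves the same equation with source $(Y-P)S(Y-P)$ in place of $Q+YSY$. Hence $\Sigma\succeq P$ and $J\ge1$. For $\Omega=\Sigma^{-1}$ we get

$$\dot\Omega=-A^T\Omega-\Omega A-\Omega Q\Omega+S-(Y\Omega-I)^TS(Y\Omega-I). \tag{6}$$

Both equations keep their form under a change of coordinates $x=B\xi$, which maps each of $Q,P,Y,\Sigma$ to $B^{-1}(\cdot)B^{-T}$.

If $J<\infty$, there are times $t_n\to\infty$ at which $\mathbb E\,\mathrm{Tr}\,\Sigma(t_n)$ is bounded. For a nonnegative quantity $Z(t)$ we set

$$\langle Z\rangle=\lim_n \frac1{t_n}\int_0^{t_n}\mathbb EZ(t)\,dt,$$

passing to a subsequence so that the finitely many limits we use exist in $[0,\infty]$.

### 2.3 Convergent and periodic schedules

The next lemma is standard averaging. Compare [7] for part (b).

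**Lemma 1.** *(a) If a convergent schedule has limit $Y_\infty$ and finite cost $J$, then (5) with $Y=Y_\infty$ has an equilibrium $\Sigma\succeq P$ with $\mathrm{Tr}\,\Sigma\le J\,\mathrm{Tr}\,P$.*

*(b) Let $Y$ be a random matrix with finitely many values in $\overline{\mathcal M}$, such that $\bar A=A-(\mathbb EY)S$ is Hurwitz. Let $\Sigma_*$ solve*

$$\bar A\Sigma_*+\Sigma_*\bar A^T+Q+\mathbb E[YSY]=0. \tag{7}$$

*Then there are deterministic periodic schedules in $\mathcal M$ with cost arbitrarily close to $\mathrm{Tr}\,\Sigma_*/\mathrm{Tr}\,P$. They can be taken constant if $Y$ has a single value.*

*Proof.* For (a), integrate (5) over $[0,t_n]$, divide by $t_n$, and take a limit point of the time averages of $\Sigma$. The boundary terms tend to zero, and so does the contribution of $Y(t)-Y_\infty$.

For (b), by continuity we may assume the values lie in $\mathcal M$. Cycle through them with period $h$, holding each for a time proportional to its probability. Let $\mathcal LX=\bar AX+X\bar A^T$. Over one period, $X=\Sigma-\Sigma_*$ becomes

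$$(\mathrm{Id}+h\mathcal L+O(h^2))X+O(h^2).$$

Since $\mathcal L$ is Hurwitz, there is a Euclidean norm in which the linear part has norm at most $1-ch$ for some $c>0$ and all small $h$. Thus $\limsup_t\|\Sigma(t)-\Sigma_*\|=O(h)$. ∎

**Proposition 1.** *If $p\ge1$ and $\overline{\mathcal M}\supset\mathrm S^+(p,d)$, then $\rho(\mathcal M)\le d/p$ and $\rho_B(\mathcal M)\le\sqrt{d/p}$.*

*Proof.* Let $\theta=p/d$, and write $P=BB^T$ with $B^TSB$ diagonal. Let $\Pi$ be a uniformly random coordinate projector of rank $p$, and $Z=B\Pi B^T$. Then $\mathbb EZ=\theta P$ and $\mathbb E[ZSZ]=\theta PSP$.

For $Y=Z/\theta$, equation (7) has $\bar A=A-PS$ and source $Q+PSP/\theta\preceq(Q+PSP)/\theta$. Hence $\Sigma_*\preceq P/\theta$. If $A=0$, take $Y=Z/\sqrt\theta$ instead. Then $Q=PSP$, and $\Sigma_*=P/\sqrt\theta$ solves (7). ∎

## 3 Optimal accuracy for a given number of parameters

The lower bound has two steps. We first build systems on which $Y$ brings useful information only when it is nearly diagonal in a prescribed basis. We then choose the basis so that such elements of the format have at most $p$ significant eigenvalues.

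### 3.1 Systems with separated time scales

Split $\{1,\dots,d\}$ into consecutive blocks numbered $k=0,1,\dots$, and let $s_i=\lambda^{-k}$ on block $k$, where $\lambda$ is large. Given an invertible $B$ and $0<\eta\le1$, consider the system that reads, in the coordinates $\xi=B^{-1}x$,

$$S=\mathrm{diag}(s_i),\qquad A=\tfrac{1-\eta}2S,\qquad Q=\eta S,\qquad C=S^{1/2},\qquad N=I. \tag{8}$$

Its Riccati solution is $I$ in these coordinates, and $BB^T$ in the original ones. For $\eta=1$ the signal is Brownian.

Let $X_{\rm on}$ be the block diagonal part of a matrix $X$, and $X_{\rm off}=X-X_{\rm on}$. For $K\ge1$ and $0<\tau\le1/K$, we call $B$ *$(K,\tau)$-adverse for $\mathcal M$ at rank $p$* if:

1. $(B^TB)_{\rm on}$ is a multiple of $I$;
2. every $Y$ with $BYB^T\in\overline{\mathcal M}$, $\|Y\|_2\le4K\sqrt d$ and $\|Y_{\rm off}\|\le\tau$ has at most $p$ eigenvalues larger than $1/K$.

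**Lemma 2.** *Let $0\le p<d$, let $B$ be $(K,\tau)$-adverse for $\mathcal M$ at rank $p$, and let $\lambda\ge256\,d^2K^4/(\eta\tau^2)$. On the system (8), every schedule in $\mathcal M$ with finite cost $J$ satisfies*

$$g\Big(J+\frac1K\Big)\le\frac pd+\frac{9dJ}K,\qquad\text{where }\ g(\sigma)=\frac{1-\eta}\sigma+\frac\eta{\sigma^2}. \tag{9}$$

*If moreover $\eta=1$, the blocks are singletons and the schedule is convergent, then $J>\sqrt K/(8d)$.*

The proof is in Appendix A. The lemma reduces our problem to a static one.

**Lemma 3.** *Let $0\le p<d$. Suppose that for every $K\ge1$ there is an invertible $B$, with columns of equal length, such that $B\,\mathrm{diag}(y)B^T\notin\overline{\mathcal M}$ whenever $y\in[0,4K\sqrt d]^d$ has at least $p+1$ entries $\ge1/K$. Then, with the convention $d/0=\infty$,*

$$\rho(\mathcal M)\ge d/p,\qquad\rho_B(\mathcal M)\ge\sqrt{d/p},\qquad\rho_B^c(\mathcal M)=\infty. \tag{10}$$

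*Proof.* Take singleton blocks. The matrix $B$ is $(K,\tau)$-adverse for some $\tau$. Otherwise, matrices violating condition 2 as $\tau\to0$ would have a diagonal limit point excluded by the hypothesis.

Fix $\eta$, and suppose the infimum of the cost is at most $\sigma<\infty$ on all the resulting systems (8). Apply (9) to a schedule with $J\le\sigma+1/K$ and let $K\to\infty$. This gives $g(\sigma)\le p/d$, which is impossible if $p=0$. For $p\ge1$, letting $\eta\to0$ proves the first bound, and $\eta=1$ proves the second. The third follows from the last assertion of Lemma 2. ∎

### 3.2 Optimal accuracy in an arbitrary format

The first $q$ columns of a symmetric matrix $Y$ contain $n_q$ independent entries, namely the $Y_{ij}$ with $j\le\min(i,q)$. We show that a congruence can move a compact set off any hypersurface in these entries. The idea, a generic triangular change of basis combined with a steep scaling, comes from the theory of generic initial ideals [10, §15.9].

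**Lemma 4.** *Let $1\le q\le d$, and let $f$ be a nonzero polynomial in these $n_q$ entries. Let $\mathcal K$ be a compact set of symmetric matrices whose leading $q\times q$ blocks are positive definite. Then there is an invertible $T$ such that $f(TYT^T)\ne0$ for all $Y\in\mathcal K$.*

*Proof.* For $\Lambda$ unit lower triangular and $a\in\mathbb R^q$, let $Y(\Lambda,a)=\Lambda\,\mathrm{diag}(a,0)\Lambda^T$. Suppose $Y$ has a positive definite leading block. Then $q$ steps of Gaussian elimination give $\Lambda$ and $a>0$, depending continuously on $Y$, such that $Y$ and $Y(\Lambda,a)$ have the same first $q$ columns. Expand

$$f(Y(\Lambda,a))=\sum_\alpha c_\alpha(\Lambda)\,a^\alpha,$$

keeping only the multi-indices with $c_\alpha\not\equiv0$. There is at least one, because $f$ cannot vanish on an open set.

Let the integer $k\ge2$ exceed all exponents $\alpha_i$, and put $w_i=k^{d-i}$ for $1\le i\le d$. The numbers $w\cdot\alpha=\sum_{i\le q}w_i\alpha_i$ are distinct. Let $\beta$ maximize $w\cdot\alpha$, choose $\Lambda_0$ with $c_\beta(\Lambda_0)\neq0$, and set

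$$D_t=\mathrm{diag}(t^{w_i/2}),\qquad T=\Lambda_0D_t .$$

As $T$ is lower triangular, the first $q$ columns of $TYT^T$ depend only on those of $Y$. Therefore

$$f(TYT^T)=\sum_\alpha c_\alpha(\Lambda_0D_t\Lambda D_t^{-1})\,a^\alpha\,t^{w\cdot\alpha}.$$

When $t\to\infty$, we have $D_t\Lambda D_t^{-1}\to I$ uniformly over $Y\in\mathcal K$. Hence $t^{-w\cdot\beta}f(TYT^T)$ converges uniformly to $c_\beta(\Lambda_0)a^\beta$, which is bounded away from zero on $\mathcal K$. Any sufficiently large $t$ will do. ∎

We can now prove the main result.

**Proposition 2.** *Let $0\le p<d$. Suppose a nonzero polynomial in the $n_{p+1}$ entries of the first $p+1$ columns vanishes on the format $\mathcal M$. This holds whenever $\mathcal M$ is semialgebraic with $\dim\mathcal M<n_{p+1}$. Then the bounds (10) hold.*

*In particular, if $p\ge1$ and $n_p\le D<n_{p+1}$, then*

$$\min\{\rho(\mathcal M):\ \mathcal M\text{ a semialgebraic format},\ \dim\mathcal M\le D\}=d/p,$$

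*and the corresponding minimum of $\rho_B$ is $\sqrt{d/p}$. Both are attained by $\mathrm S^+(p,d)$.*

*Proof.* Let $q=p+1$. The dimension of a semialgebraic set does not increase under projection, and equals that of its Zariski closure [11, §2.8]. So $\dim\mathcal M<n_q$ provides the required polynomial $f$. Note that $f$ also vanishes on $\overline{\mathcal M}$.

For $1\le j\le2d$, let $v_j$ be the unit vector along $(1,j,\dots,j^{d-1})$. By the Vandermonde determinant, any $d$ of these vectors are independent, and so are any $q$ of them truncated to their first $q$ coordinates. For a unit vector $\zeta$, the $d$-th largest of the numbers $|\zeta^Tv_j|$ is thus positive. By compactness it is at least some $c>0$ independent of $\zeta$.

Given $K$, let

$$\mathcal K=\Big\{\sum_{j=1}^{2d}z_jv_jv_j^T:\ 0\le z_j\le\frac{4K\sqrt d}{c^2},\ \text{ at least $q$ of the $z_j$ are}\ge\frac1K\Big\}.$$

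This set is compact and its leading blocks are positive definite. Lemma 4 gives $T$ such that $T\mathcal KT^T$ does not meet $\overline{\mathcal M}$.

Let $\zeta$ be a top right singular vector of $T$, so that $|Tv_j|\ge\|T\|_2|\zeta^Tv_j|$. Select $d$ indices with $|\zeta^Tv_j|\ge c$. For these, $\kappa_j=\|T\|_2/|Tv_j|$ lies in $[1,1/c]$. The matrix $B$ with columns $\kappa_jTv_j$ is invertible, and its columns have equal length. For $y$ as in Lemma 3,

$$B\,\mathrm{diag}(y)B^T=T\Big(\sum_j y_j\kappa_j^2\,v_jv_j^T\Big)T^T\in T\mathcal KT^T,$$

where the sum runs over the selected indices. Lemma 3 now gives (10), and Proposition 1 gives attainment. ∎

**Remark 1.** Taking $p=d-1$ shows that $\rho_B^c(\mathcal M)=\infty$ for every semialgebraic format with empty interior. Some regularity of $\mathcal M$ is needed, since a countable dense set of PSD matrices has price 1 by Lemma 1.

### 3.3 Optimal accuracy in the PPCA and FA forms

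**Proposition 3.** *Let $1\le p\le d-2$, and let $\mathcal M$ be $\mathrm S^+_{\rm isot}(p,d)$ or $\mathrm S^+_{\rm diag}(p,d)$. Then*

$$\rho(\mathcal M)=d/p,\qquad\rho_B(\mathcal M)=\sqrt{d/p},\qquad\rho^c_B(\mathcal M)=\infty.$$

*In the FA case, for any $\delta>0$, these values are unchanged if only systems with $\|P-I\|\le\delta$ are allowed.*

*Proof.* The upper bounds come from Proposition 1. For PPCA we have $\dim\mathcal M\le n_p+1<n_p+d-p=n_{p+1}$, so Proposition 2 applies.

For FA we use the Perron–Frobenius argument behind Reiersøl's theorem in factor analysis [12, 13]. Let $B^{-1}=I+\varepsilon\mathbf 1\mathbf 1^T$ with $\varepsilon>0$. The columns of $B$ have equal length, and $P=BB^T\to I$ as $\varepsilon\to0$. By Lemma 3 it suffices to rule out

$$Y=B\,\mathrm{diag}(y)B^T=\psi+L,\qquad L\succeq0,$$

with $\psi,L$ as in (4) and $y\ge0$ having more than $p$ positive entries.

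Since $\operatorname{rank}Y>p$, some $\psi_{jj}$ is positive, and then $e_j$ lies in the range of $Y$. The vector $B^{-1}e_j$ has no zero entry, so every $y_i$ is positive. It follows that all entries of $Y^{-1}=B^{-1}\mathrm{diag}(y)^{-1}B^{-1}$ are positive.

Consider $Z=\psi^{1/2}Y^{-1}\psi^{1/2}$. We have $0\preceq Z\preceq I$ because $\psi\preceq Y$. Its entries are positive on the principal block indexed by the support of $\psi$, and zero elsewhere. By Perron–Frobenius, $\dim\ker(Z-I)\le1$.

On the other hand, $z\in\ker L$ implies $z=Y^{-1}\psi z$. So $z\mapsto\psi^{1/2}z$ maps $\ker L$ injectively into $\ker(Z-I)$. This contradicts $\dim\ker L\ge d-p\ge2$. ∎

The range of $p$ is sharp. For $p=d-1$ both formats are dense in the PSD cone and have price 1.

**Remark 2.** The conclusion of [1] suggests switching between PPCA and FA. If $d\ge2p+2$, this does not lower $\rho$ or $\rho_B$. Indeed, the minor with rows $p+2,\dots,2p+2$ and columns $1,\dots,p+1$ vanishes on both formats, so Proposition 2 applies to their union.

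The systems above have $d$ time scales. If we give up a constant factor, two time scales with a polynomial ratio suffice.

**Proposition 4.** *For even $d$, there is a system (8) with two blocks, $\lambda=O(d^{20})$ and $P$ of condition number 9, on which every PPCA or FA schedule of rank $p$ has $J\ge d/(9p)$.*

*Proof.* Take blocks of size $d/2$ and

$$B^{-1}=\begin{pmatrix}2I&I\\I&2I\end{pmatrix},\qquad\eta=\tfrac12,\qquad K=9d^3,\qquad\tau=\frac1{5K},$$

with the least $\lambda$ allowed by Lemma 2. Here $(B^TB)_{\rm on}=\frac59I$, and $P$ has eigenvalues $1$ and $1/9$. We may assume $9p\le d$ and $J\le d$.

Let $BYB^T=\psi+L$ as in (4), with $\psi=\psi_1\oplus\psi_2$ and $\|Y_{\rm off}\|\le\tau$. The upper right block of $Y$ is $2(\psi_1+\psi_2)$ plus a matrix of rank at most $p$. Hence at most $p$ entries of $\psi_1+\psi_2$ exceed $\tau/2$. Moving the corresponding entries of $\psi$ into $L$, we write $Y$ as a matrix of rank at most $3p$ plus one of spectral norm at most $9\tau/2<1/K$.

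So $B$ is adverse at rank $3p$, and (9) gives $1/(2(J+1/K))\le4p/d$. Since $1/K\le J/8$, we obtain $J\ge d/(9p)$. ∎

## 4 Application to a swarm of agents

The filtering experiments of [1] concern agents whose position errors are independent Brownian motions of comparable intensity. We therefore take $A=0$ and $Q=I$, so that $S\succ0$ and $P=S^{-1/2}$.

The pure low-rank format gains nothing from this restriction. Lemma 2 with one block, $B=I$ and $\eta=1$, together with Proposition 1, gives $\rho_I(\mathrm S^+(p,d))=\sqrt{d/p}$. Convergent schedules have infinite cost, because (5) tested on a vector of $\ker Y$ shows that it has no equilibrium. With a diagonal term the answer changes.

**Proposition 5.** *Let $1\le p<d$, and let $\mathcal M$ be $\mathrm S^+_{\rm isot}(p,d)$ or $\mathrm S^+_{\rm diag}(p,d)$. With $c=1/1500$,*

$$c\,(d/p)^{1/4}\le\rho_I(\mathcal M)\le2\,(d/p)^{1/4},\qquad c\,(d/p)^{1/2}\le\rho_I^c(\mathcal M)\le\tfrac32\,(d/p)^{1/2}.$$

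We prove the upper and lower bounds in turn, writing $r=d/p$.

### 4.1 Schedules attaining the bounds

Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $P$, and $\mu$ their mean. Take $Y$ diagonal in the eigenbasis of $P$, with positive and possibly random entries $y_i$. By (7), $\Sigma_*$ has eigenvalues

$$\sigma_i=\frac{x_i^2+\mathbb Ey_i^2}{2\,\mathbb Ey_i}.$$

For a constant schedule, let $s=\mu\sqrt r$, and take $y_i=s+x_i$ for $i\le p$ and $y_i=s$ otherwise. Since $x_i\le r\mu$ for $i>p$, we have $x_i/y_i\le\sqrt r$ for all $i$. Thus

$$\mathrm{Tr}\,\Sigma_*\le\big(\sqrt r+\tfrac12\big)\mathrm{Tr}\,P\le\tfrac32\sqrt r\,\mathrm{Tr}\,P.$$

For a periodic schedule, let $s=\mu r^{1/4}$. There are $k\le p\sqrt r$ indices with $x_i>\mu\sqrt r$. Select $\min(p,k)$ of them uniformly at random, so that each is selected with a common probability $\theta\ge r^{-1/2}$. Put $y_i=s+x_i/\sqrt\theta$ for the selected indices and $y_i=s$ for all others. For every $i$,

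$$\operatorname{Var}y_i\le x_i^2,\qquad r^{-1/4}x_i\le\mathbb Ey_i\le s+x_i .$$

Hence $\sigma_i\le r^{1/4}x_i+(s+x_i)/2$, and $\mathrm{Tr}\,\Sigma_*\le2r^{1/4}\,\mathrm{Tr}\,P$.

In both cases $Y\in\overline{\mathcal M}$, so Lemma 1 proves the upper bounds.

### 4.2 A swarm on which no schedule does better

As in [1], the agents move in the plane and one of them, the queen, has a GPS. We divide the others into $m/2$ squads of $b\ge2$ agents, with $m\ge2$ even. Every pair within a squad measures its relative position. One member of each squad, its leader, also measures its position relative to the queen. All these measurements have unit noise.

The squads give $m$ groups $\mathcal G_1,\dots,\mathcal G_m$ of $b$ coordinates, one per squad and axis. Let $\ell(k)$ be the leader's coordinate in $\mathcal G_k$, and $o(k)$ the queen's coordinate on the same axis. The swarm has dimension $mb+2$. To cover any larger $d$, we append extra coordinates observed directly with precision $b$. Thus

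$$z^TSz=\sum_{\text{queen}}z_i^2+\sum_{k=1}^m\Big[(z_{\ell(k)}-z_{o(k)})^2+\sum_{\substack{i,j\in\mathcal G_k\\ i<j}}(z_i-z_j)^2\Big]+b\sum_{\text{extra}}z_i^2. \tag{11}$$

On this swarm the exact filter has an error per coordinate that tends to zero as the squads grow. The approximate filters do not, once there are enough squads.

**Lemma 5.** *For the system (11), $\mathrm{Tr}\,P\le4d/\sqrt b$. In the PPCA or FA format of rank $p\ge1$:*

*(a) if $m\ge pb$, every schedule satisfies $J\,\mathrm{Tr}\,P\ge mb/6$;*

*(b) if $m\ge8p$, every convergent schedule satisfies $J\,\mathrm{Tr}\,P\ge mb/16$.*

The proof is in Appendix B.

*End of the proof of Proposition 5.* Since $J\ge1$, we may assume $r\ge32$.

For arbitrary schedules, take $b=\lfloor\sqrt r/2\rfloor$ and $m=2pb$. Then $d/8\le mb\le d/2$, and Lemma 5(a) gives $J\ge\sqrt b/192\ge r^{1/4}/384$.

For convergent schedules, take $m=8p$ and $b=\lfloor r/16\rfloor$. Then $d/4\le mb\le d/2$, and Lemma 5(b) gives $J\ge\sqrt b/256\ge\sqrt r/1500$. ∎

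## 5 Conclusion

For filters of the form (2), with a format fixed in advance and a schedule independent of the data, we have established the following.

1. For $1\le p\le d-2$, no rule for evolving the PPCA or FA factors can guarantee less than $d/p$ times the optimal error on all systems. Periodic schedules approach this guarantee, while convergent ones guarantee no finite factor.
2. Rank-$p$ matrices are optimal in the worst case among all semialgebraic formats of dimension less than $n_{p+1}$.
3. For independent standard Brownian motions, the diagonal term lowers the price from $(d/p)^{1/2}$ to order $(d/p)^{1/4}$. Reaching that order requires a schedule that keeps moving, although the system is time-invariant.

It remains open how the price depends on a prescribed bound on the ratio of time scales. It would also be useful to know whether the order $(d/p)^{1/4}$ can be reached online at a cost linear in $d$, and how much gains that depend on the data can help.

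## Appendix A. Proof of Lemma 2

We work in the coordinates $\xi$, where $0\prec\Omega\preceq I$. Let $\Gamma$ be the multiple of $B^TB$ with $\Gamma_{\rm on}=I$. The definition of the cost gives $\langle\mathrm{Tr}\,\Gamma\Sigma\rangle\le dJ$. Put

$$G=Y\Omega,\qquad\|X\|_S^2=\|S^{1/2}XS^{-1/2}\|^2=\sum_{k,i}\frac{s_k}{s_i}X_{ki}^2,\qquad\nu=2\sqrt{\frac d{\eta\lambda}}.$$

The assumption on $\lambda$ says that $8\sqrt d\,K^2\nu\le\tau$. We write $X_{\rm up}$ for the part of $X$ strictly above the diagonal blocks.

**An information balance.** Equation (6) gives

$$\frac d{dt}\mathrm{Tr}(S^{-1}\Omega)=d-\phi-e, \tag{12}$$

where

$$\phi=(1-\eta)\mathrm{Tr}\,\Omega+\eta\|\Omega\|^2,\qquad e=\eta\big(\|\Omega\|_S^2-\|\Omega\|^2\big)+\|G-I\|_S^2 .$$

A pair $k<i$ in different blocks contributes $(s_k/s_i+s_i/s_k-2)\Omega_{ki}^2\ge\frac\lambda2\Omega_{ki}^2$ to $\|\Omega\|_S^2-\|\Omega\|^2$. Other entries contribute zero. Therefore

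$$e\ge\frac{\eta\lambda}4\|\Omega_{\rm off}\|^2+\lambda\|G_{\rm up}\|^2. \tag{13}$$

Let $W=\Omega^{1/2}Y\Omega^{1/2}$. The matrix $S^{1/2}(G-I)S^{-1/2}$ is similar to the symmetric matrix $W-I$. By Schur's inequality, its squared Frobenius norm is at least the sum of its squared eigenvalues. Thus

$$e\ge\|W-I\|^2. \tag{14}$$

Since $\mathrm{Tr}(S^{-1}\Omega)$ is bounded, (12) yields $\langle\phi\rangle+\langle e\rangle=d$. With (13), this gives $\langle\|\Omega_{\rm off}\|\rangle\le\nu$.

**A truncated error.** Let $u=\mathrm{Tr}\big[(\Omega_{\rm on}+I/K)^{-1}\big]$. By the resolvent identity,

$$\Sigma\succeq(\Omega+I/K)^{-1}\succeq(\Omega_{\rm on}+I/K)^{-1}-K^2\|\Omega_{\rm off}\|\,I.$$

Taking the trace against $\Gamma$ and averaging, we get

$$\langle u\rangle\le dJ+dK^2\nu\le d(J+1/K). \tag{15}$$

**Use of the format.** Consider an instant at which $e\le d$ and $u\le K/2$. By (13), both $\|\Omega_{\rm off}\|$ and $\|G_{\rm up}\|$ are at most $\nu$. The bound on $u$ gives $\Omega_{\rm on}\succeq I/K$, and hence $\Omega\succeq I/(2K)$. By (14), $\|W\|_2\le2\sqrt d$, so $\|Y\|_2\le4K\sqrt d$.

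Taking upper parts in $Y\Omega_{\rm on}=G-Y\Omega_{\rm off}$ gives $Y_{\rm up}\Omega_{\rm on}=G_{\rm up}-(Y\Omega_{\rm off})_{\rm up}$. Since $Y$ is symmetric,

$$\|Y_{\rm off}\|=\sqrt2\,\|Y_{\rm up}\|\le\sqrt2\,K(1+4K\sqrt d)\,\nu\le\tau.$$

As $B$ is adverse, $Y$ has at most $p$ eigenvalues larger than $1/K$. The same holds for $W$, because $\Omega\preceq I$. Then (14) gives $e\ge(d-p)(1-1/K)^2\ge d-p-2d/K$.

It follows that, at every instant,

$$e\ge d-p-\frac{2d}K-\frac{2du}K,$$

since this is trivial when $e>d$ or $u>K/2$. Averaging and using (15), we obtain

$$\langle\phi\rangle\le p+\frac{2d}K+\frac{4d^2J}K. \tag{16}$$

**Proof of (9).** Let $\omega_i\in(0,1]$ be the eigenvalues of $\Omega_{\rm on}$. Then

$$\phi\ge\sum_i\big[(1-\eta)\omega_i+\eta\omega_i^2\big]\ge\sum_ig\Big(\frac1{\omega_i+1/K}\Big)-\frac{3d}K.$$

The function $g$ is convex and decreasing. Jensen's inequality and (15) give $\langle\phi\rangle\ge d\,g(J+1/K)-3d/K$. Together with (16) and $J\ge1$, this proves (9).

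**Convergent schedules.** Let $\eta=1$ and let the blocks be singletons. By Lemma 1(a), we may apply the preceding estimates to an equilibrium, where $e\le d$ and $u\le2dJ$. Suppose $J\le\sqrt K/(8d)$. Then $u\le\sqrt K/4\le K/2$. Hence $\|Y_{\rm off}\|\le\tau$, and $Y$ has at most $p<d$ eigenvalues larger than $1/K$.

The bound on $u$ also gives $\Omega_{ii}\ge4/\sqrt K-1/K\ge3/\sqrt K$. The $i$-th diagonal entry of (6) at equilibrium implies

$$\Omega_{ii}^2\le1-(G_{ii}-1)^2\le2G_{ii}\le2(Y_{ii}+\tau).$$

So $Y_{ii}\ge7/(2K)$ for every $i$, and $Y\succeq\frac5{2K}I$. This is a contradiction. ∎

## Appendix B. Proof of Lemma 5

**The exact filter.** Let $\Pi_0$ be the orthogonal projector onto the vectors that vanish at the queen and sum to zero on each group. By (11), $S\succeq b\Pi_0$. Hence $\|\Pi_0P\|^2\le\mathrm{Tr}(PSP)/b=d/b$.

Each coordinate is a sum of at most three measured quantities, so $z_i^2\le3z^TSz$. This gives $\|P\|^2=\mathrm{Tr}\,S^{-1}\le3d$. Finally, $I-\Pi_0$ has rank $m+2\le2d/b$. By Cauchy–Schwarz,

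$$\mathrm{Tr}\,P\le\sqrt d\,\|\Pi_0P\|+\sqrt{m+2}\,\|P\|\le(1+\sqrt6)\,d/\sqrt b\le4d/\sqrt b.$$

We now derive two inequalities valid at any instant. Write $Y=\psi+L$ as in (4). Let $h_k$ be the harmonic mean of the $\psi_{ii}$ over $\mathcal G_k$, equal to zero if one of them vanishes. Let $h$ be the matrix $\mathrm{diag}(h_1,\dots,h_m)$ with its $p$ largest entries replaced by zero.

**A large diagonal creates error within the squads.** Let $F\in\mathbb R^{d\times mb}$ be the inclusion of the group coordinates. Let $\Pi_1$ be the projector of $\mathbb R^{mb}$ that removes the mean of each group. By (11),

$$F^TSF\preceq(b+1)I,\qquad S\succeq bF\Pi_1F^T.$$

Put $\tilde\Sigma=(F^T\Omega F)^{-1}\preceq F^T\Sigma F$, $\tilde\psi=F^T\psi F$, and $\Phi_1=-\log\det\tilde\Sigma$. Equation (6) gives

$$\dot\Phi_1\le(b+1)\mathrm{Tr}\,\tilde\Sigma-b\,\|X\tilde\Sigma^{-1/2}\|^2,$$

where

$$X=\Pi_1(F^TY\Omega F-I)\tilde\Sigma=\Pi_1\tilde\psi+R_1-\Pi_1\tilde\Sigma,\qquad\operatorname{rank}R_1\le p.$$

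By Weyl's inequalities, $\|\Pi_1\tilde\psi+R_1\|_*$ is at least the sum of all but the $p$ largest singular values of $\Pi_1\tilde\psi$. That matrix is block diagonal, so the discarded values come from at most $p$ groups. The block of group $k$ has nuclear norm at least its trace, which is

$$\Big(1-\frac1b\Big)\sum_{i\in\mathcal G_k}\psi_{ii}\ge(b-1)h_k.$$

Hence $\|X\|_*\ge(b-1)\mathrm{Tr}\,h-\mathrm{Tr}\,\tilde\Sigma$. We also have $\|X\tilde\Sigma^{-1/2}\|^2\ge2\|X\|_*-\mathrm{Tr}\,\tilde\Sigma$. Combining these bounds,

$$\dot\Phi_1\le(4b+1)\mathrm{Tr}\,\tilde\Sigma-2b(b-1)\mathrm{Tr}\,h\le5b\,\mathrm{Tr}\,\Sigma-b^2\,\mathrm{Tr}\,h. \tag{17}$$

**A small diagonal gives little information on the squad means.** Let the columns of $V\in\mathbb R^{d\times m}$ be the indicators of the groups, and let $\omega=V^T\Omega V$. Then $V^TV=bI$ and $V^TSV=I$. The first identity implies

$$V^T\Omega^2V\succeq\omega^2/b,\qquad\mathrm{Tr}\,\omega^{-1}\le\mathrm{Tr}\,\Sigma/b. \tag{18}$$

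Choose a probability vector $a_k$ supported on $\mathcal G_k$ with $(a_k)_i\psi_{ii}=h_k/b$ for all $i\in\mathcal G_k$. If $h_k>0$ this equation defines it. Otherwise, take a point mass at an index where $\psi_{ii}=0$. Let $\Delta\in\mathbb R^{m\times d}$ have rows $(a_k-e_{o(k)})^T$, so that $\Delta V=I$ and

$$(\Delta z)_k=(z_{\ell(k)}-z_{o(k)})+\sum_i(a_k)_i(z_i-z_{\ell(k)}).$$

For $i\in\mathcal G_k$, the square $(z_i-z_{\ell(k)})^2$ is at most $2/b$ times the sum over pairs of $\mathcal G_k$ in (11). By Cauchy–Schwarz, $(\Delta z)_k^2$ is at most $1+2/b$ times the $k$-th bracket in (11). Thus

$$S\succeq\gamma\Delta^T\Delta,\qquad\gamma=\frac b{b+2}.$$

The matrix $\Delta Y-hV^T/b$ has rank at most $2p+2\le4p$. Its three contributions come from $L$, the $p$ discarded values $h_k$, and the two coordinates of the queen. Equations (6) and (18) therefore give

$$\dot\omega\preceq-\frac{\omega^2}b+I-\gamma\Big(\frac{h\omega}b+R_2-I\Big)^T\Big(\frac{h\omega}b+R_2-I\Big),\qquad\operatorname{rank}R_2\le4p. \tag{19}$$

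We may assume $J<\infty$. Set $\sigma=J\,\mathrm{Tr}\,P/(mb)$.

**Proof of (a).** Let $H=\omega+I/\sigma$ and $\Phi_2=\log\det H$. Let $\Pi$ project onto the orthogonal complement of the range of $R_2$. The product of the two parentheses in (19) dominates

$$(h\omega/b-I)^T\Pi(h\omega/b-I)\succeq\Pi-(\Pi h\omega+\omega h\Pi)/b.$$

We have $H^{-1}\preceq\sigma I$ and $\|\omega H^{-1}\Pi\|_2\le1$. Moreover, $I-\gamma\Pi$ is PSD with trace at most $2m/b+4p\le6m/b$. Taking the trace of (19) against $bH^{-1}$ yields

$$b\dot\Phi_2\le-\mathrm{Tr}(H^{-1}\omega^2)+6m\sigma+2\,\mathrm{Tr}\,h.$$

Adding $2/b^2$ times (17) eliminates $h$:

$$\frac d{dt}\Big(b\Phi_2+\frac2{b^2}\Phi_1\Big)\le-\mathrm{Tr}(H^{-1}\omega^2)+6m\sigma+\frac{10}b\mathrm{Tr}\,\Sigma.$$

Now $\Phi_2\ge-m\log\sigma$ and $\Phi_1\ge-\mathrm{Tr}\,\Sigma$, so both have expectations bounded below at the times $t_n$. Since $\langle\mathrm{Tr}\,\Sigma\rangle\le\sigma mb$, averaging gives

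$$\langle\mathrm{Tr}(H^{-1}\omega^2)\rangle\le16m\sigma.$$

An eigenvalue $z$ of $\omega^{-1}$ contributes $1/(z+z^2/\sigma)$ to this trace, a convex decreasing function of $z$. By (18), $\langle\mathrm{Tr}\,\omega^{-1}\rangle\le\sigma m$. Jensen's inequality then bounds the left side below by $m/(2\sigma)$. Hence $\sigma\ge1/\sqrt{32}>1/6$.

**Proof of (b).** Take the equilibrium given by Lemma 1(a). There, (17) and (18) give $\mathrm{Tr}\,h\le5\sigma m$ and $\mathrm{Tr}\,\omega^{-1}\le\sigma m$. Consider three subspaces of $\mathbb R^m$:

- the kernel of $R_2$, of codimension at most $4p\le m/2$;
- the spectral subspace of $h$ for eigenvalues at most $20\sigma$, of codimension less than $m/4$;
- the spectral subspace of $\omega$ for eigenvalues at least $1/(4\sigma)$, of codimension less than $m/4$.

They contain a common unit vector $\zeta$. Testing (19) on $\zeta$, with $\dot\omega=0$, gives

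$$|\omega\zeta|^2\le b(1-\gamma)+2\,|h\zeta|\,|\omega\zeta|\le2+40\sigma\,|\omega\zeta|.$$

If $\sigma\le1/16$, then $|\omega\zeta|\ge4$ while $|\omega\zeta|^2\le2+\frac52|\omega\zeta|$, which is impossible. Hence $\sigma>1/16$. ∎
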